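# A Short Proof of the Least Squares Error Bound for Private Random Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Random mixup releases noisy averages of randomly chosen records in place of a private dataset. To choose how many records to average, Li, Cao and Yao bounded the error of least squares on the released data. Their proof relies on the Bai–Yin theorem for both spectral edges of the mixing matrix. We give a short, self-contained proof that does not use this theorem. After a change of basis, the released design has independent isotropic rows, and one fourth-moment inequality controls both its smallest singular value and the regression noise. The argument covers the whole parameter range of the original proof and gives a slightly stronger bound, with no dependence on the aspect ratio or on the largest eigenvalue of the design.

## 1 Introduction

A data holder can protect $n$ records by publishing $T$ synthetic ones, each a noisy average of about $m$ originals. This mechanism was introduced by Lee et al. [5], who observed that accuracy peaks at an intermediate mixup degree $m$. Li, Cao and Yao [6] studied it under Gaussian differential privacy (GDP), where the relevant scaling is $m\approx\nu n/\sqrt T$. Their main result, [6, Theorem 3.2], bounds the error of least squares on the released data and thereby suggests a value of $\nu$.

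The proof in [6], the only one we know, controls the entire spectrum of the $T\times n$ mixing matrix through the Bai–Yin theorem [2]. It then treats the privacy noise as a perturbation. The estimator, however, only requires inverting a $p\times p$ matrix, where $p$ is the number of features, and a lower bound on that matrix is enough. ***Our proof has three steps.***

First, we combine the mixing matrix and the privacy noise into one matrix with independent entries (Section 2). No perturbation argument is then needed.

Second, we bound the smallest eigenvalue of the resulting $p\times p$ Gram matrix. For fixed $p$, this is one application of Chebyshev's inequality. For all $p=o(T)$, it is a short induction with a potential function from [1, 3].

Finally, we bound the regression noise by computing a second moment, which requires no operator norm of the mixing matrix.

In summary, the bound of [6] follows from a fourth-moment identity, the Sherman–Morrison formula and Markov's inequality. Section 3 states the result, Appendix A credits the ideas used, and Appendix C gives the proof.

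## 2 Private Mixup: Mechanism and Isotropic Form

This section recalls the mechanism and rewrites its output. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\lambda_1(G)$ is the smallest eigenvalue of a symmetric matrix $G$.

**Mixing and perturbing.** Let $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$ have centered columns, and suppose that
$$\lambda_{\min}I\preceq X^\top X/n\preceq\lambda_{\max}I$$
for constants $\lambda_{\min},\lambda_{\max}>0$. Fix a privacy parameter $\mu>0$ and set
$$q=\frac mn,\qquad L=\ln\Big(1+\frac{\mu^2n^2}{m^2T}\Big).$$

**Definition 2.1** (Private mixup [6]). The released data are
$$\tilde X=MX+E_X,\qquad \tilde y=My+E_Y,$$
where all entries of $M\in\mathbb R^{T\times n}$, $E_X\in\mathbb R^{T\times p}$ and $E_Y\in\mathbb R^T$ are independent. Each entry of $M$ equals $1/m$ with probability $q$ and $0$ otherwise. The entries of $E_X$ and $E_Y$ are centered Gaussians with standard deviations $C_X/(m\sqrt L)$ and $C_Y/(m\sqrt L)$, respectively.

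The numbers $C_X,C_Y>0$ are the rescaled clipping bounds of [6]. Their values play no role below.

**Merging the two sources of randomness.** Let $J$ be the $T\times n$ matrix of ones, and define
$$a=\sqrt{\frac{1-q}{mn}},\qquad s=\frac{C_X}{m\sqrt L},\qquad \Xi=\frac{M-J/n}{a},\qquad W=\begin{bmatrix}\Xi& E_X/s\end{bmatrix}.$$
The entries of $W$ are independent, with mean $0$ and variance $1$. Their fourth moments are at most
$$\kappa=\frac1{q(1-q)}\ge4 .$$
Indeed, an entry of $\Xi$ has the form $\sqrt\kappa\,(b-q)$ with $b\sim\mathrm{Bernoulli}(q)$, so its square is at most $\kappa$. The Gaussian entries have fourth moment $3$.

Since $JX=0$, we have $\tilde X=WV$ with $V=\begin{bmatrix}aX\\ sI_p\end{bmatrix}$. Put $\Sigma=V^\top V$, $U=V\Sigma^{-1/2}$ and $Z=WU$. Then
$$\tilde X=Z\Sigma^{1/2},\qquad U^\top U=I_p,\qquad \Sigma\succeq a^2n\lambda_{\min}I_p. \tag{1}$$
In particular, the rows of $Z$ are i.i.d. with mean zero and identity covariance.

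## 3 Least Squares Error and the Mixup Degree

**Problem Setup.** The responses follow a linear model with noise $\epsilon\sim\mathcal N(0,\sigma^2I_n)$, independent of the mechanism, and are centered before release. Thus
$$y=X\beta^*+\Pi\epsilon,\qquad \Pi=I_n-\tfrac1n\mathbf 1\mathbf 1^\top .$$
The estimator is $\tilde\beta=(\tilde X^\top\tilde X)^{-1}\tilde X^\top\tilde y$.

All parameters are indexed by $n$, and $\mu,\lambda_{\min},\lambda_{\max}$ stay fixed. The dimension $p$ may be fixed or may grow with $p/T\to0$. This condition appears in the proof in [6], where it is used to bound $E_X^\top E_X$.

**Main Result.** Inequality (3) below is the bound of [6, Theorem 3.2]. We derive it from the stronger inequality (2). The proof is in Appendix C.

**Theorem 3.1.** *Let $n,m,T\to\infty$ with $n/T\to\alpha\in[0,1)$ and $m\sqrt T/n\to\nu>0$. Define*
$$b_n=\frac{2C_X\|\beta^*\|+2C_Y}{\sqrt{\lambda_{\min}}}\cdot\frac1{\sqrt{\nu\ln(1+\mu^2/\nu^2)}}\cdot\frac{T^{1/4}}{\sqrt n}.$$
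*For all large $n$ and every $\omega>0$, with probability at least $1-8/\omega^2-e^{-\nu\sqrt T/40}$, the matrix $\tilde X$ has full column rank and*
$$\|\tilde\beta-\beta^*\|\le b_n+\omega\sigma\sqrt{\frac p{n\lambda_{\min}}}. \tag{2}$$
*In particular, with probability tending to one,*
$$\|\tilde\beta-\beta^*\|\le\frac{b_n}{1-\sqrt\alpha}+\frac{2\sigma(1+\sqrt\alpha)}{1-\sqrt\alpha}\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\sqrt{\frac pn}\,\ln n. \tag{3}$$

**Remark 3.2.** For given $n$ and $T$, the term $b_n$ is smallest when $\nu$ maximizes $\nu\ln(1+\mu^2/\nu^2)$. This recovers the mixup degree recommended in [6].

The statement in [6] uses the phrase "with probability one", while its proof concludes with probability tending to one. Theorem 3.1 gives the latter. The almost sure reading also holds, by a supplementary argument in Appendix D.

**Proposition 3.3.** *Under the assumptions of Theorem 3.1, the failure probabilities of (3) are summable in $n$. Hence, under any coupling of the instances, (3) almost surely holds for all large $n$.*

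**Comparison with the proof in [6].** That proof applies the Bai–Yin theorem to the centered mixing matrix, with a separate padding argument for $\alpha=0$. It applies the theorem again to $E_X$, and then shows that the cross term $E_X^\top MX$ is negligible. The Bai–Yin theorem assumes a fixed entry distribution with finite fourth moment. The entries of $\Xi$ have fourth moment of order $\sqrt T$, so that route actually requires a sparse version of the theorem, such as those in [4]. Our proof of Theorem 3.1 has no case distinction and no cross term, and it cites no result on random matrices.

## 4 Conclusion

The error bound for private random mixup follows from a lower bound on one $p\times p$ Gram matrix and one second moment. The spectral edges of the mixing matrix are not needed, and the factors involving $\alpha$ and $\lambda_{\max}$ can be dropped.

## Appendix A Related Works

### A.1 Sketching and Private Regression

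Showkatbakhsh et al. [9] used the factorization $\tilde X=WV$ for Gaussian projections, to view a noisy release as a sketch of ridge regression. Combining a singular value bound with a second moment for a matrix product is the standard analysis of sketched least squares, going back to Sarlós [8]. Camaño et al. [13] emphasized that the lower singular value bound suffices. Our splitting of the error into a privacy term and a regression term is the one in [6].

### A.2 Lower Bounds on the Smallest Eigenvalue

The barrier $\operatorname{tr}(G-\ell I)^{-1}$ is due to Batson, Spielman and Srivastava [3]. Srivastava and Vershynin [10] applied it to sample covariance matrices. The potential in Lemma C.2 is the dual form of the $\ell_{1/2}$ regularizer of Allen-Zhu, Liao and Orecchia, and the deterministic step (5) is essentially the step behind their regret bound [1, Theorem 3.2].

We combine that step with Lemma C.1 and take exponential moments, so that $T\gtrsim p+\kappa\sqrt p$ rows suffice. Bounds based only on one-dimensional fourth moments [7, 10] require $T\gtrsim\kappa p$ in the worst case, which here would restrict $p$ to order $\sqrt T$. Tropp [12] obtained strong lower bounds for sparse matrices by a Gaussian comparison that rests on Stahl's theorem. The advantage of Lemma C.2 is its short proof.

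## Appendix B Limitations

Like the proof in [6], ours does not treat $p$ proportional to $T$. The condition $p/T\to0$ is automatic when $\alpha=0$, because $p<n$. It is also automatic when the rows of $X$ obey a fixed clipping bound $C_x$, because then $p\lambda_{\min}\le C_x^2$. Remark 3.2 optimizes an upper bound, and we prove no matching lower bound. The privacy guarantee of the mechanism is a separate result of [6], which we neither use nor reprove.

## Appendix C Proof of Theorem 3.1

### C.1 A Fourth-Moment Inequality

**Lemma C.1.** *Let $w$ have independent coordinates with mean $0$, variance $1$ and fourth moments at most $\kappa$, where $\kappa\ge3$. For positive semidefinite matrices $A$ and $B$,*
$$\mathbb E\big[(w^\top Aw)(w^\top Bw)\big]\le\operatorname{tr}A\,\big(\operatorname{tr}B+\kappa\|B\|\big).$$

*Proof.* In the expansion, only monomials whose indices pair up have nonzero mean. The left side therefore equals
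$$\operatorname{tr}A\operatorname{tr}B+2\operatorname{tr}(AB)+\sum_j(\mathbb Ew_j^4-3)A_{jj}B_{jj}.$$
Both $\operatorname{tr}(AB)$ and $\sum_jA_{jj}B_{jj}$ are at most $\|B\|\operatorname{tr}A$, and every $A_{jj}B_{jj}$ is nonnegative. ∎

Write $w_t$, $\xi_t$ and $z_t=U^\top w_t$ for the $t$-th rows of $W$, $\Xi$ and $Z$, viewed as column vectors. Lemma C.1 applies to each $w_t$.

### C.2 The Smallest Eigenvalue

We need $\lambda_1(Z^\top Z)>T/2$ with high probability. Note that $\kappa\sim\sqrt T/\nu$. Lemma C.1 with $A=B=UU^\top$ gives
$$\mathbb E\|Z^\top Z/T-I\|_F^2\le\frac{\mathbb E\|z_1\|^4}{T}\le\frac{p(p+\kappa)}T .$$
For fixed $p$, and more generally for $p=o(\sqrt T)$, Chebyshev's inequality already suffices for (3). The next lemma covers all $p=o(T)$ at once and gives the probability stated in the theorem.

**Lemma C.2.**
$$\mathbb P\big(\lambda_1(Z^\top Z)\le T/2\big)\le\exp\Big(2\sqrt p-\frac T{32(\sqrt p+\kappa)}\Big).$$

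*Proof.* For a symmetric $p\times p$ matrix $G$, define
$$\Phi(G)=\min_{\ell<\lambda_1(G)}\big\{\operatorname{tr}(G-\ell I)^{-1}-\ell\big\}.$$
Then $\Phi(G)\ge-\lambda_1(G)$ and $\Phi(0)=2\sqrt p$. The minimum is attained because the expression tends to $+\infty$ at both ends of the interval. At the minimizer, the vanishing of the derivative shows that $R=(G-\ell I)^{-1}\succ0$ satisfies
$$\operatorname{tr}R^2=1,\qquad\text{and hence}\qquad\|R\|\le1,\quad\operatorname{tr}R\le\sqrt p. \tag{4}$$

Fix $G$, let $z$ be distributed as $z_1$, and set $\eta=1/(8(\sqrt p+\kappa))$. The same $\ell$ is admissible for $G+\eta zz^\top$, so the Sherman–Morrison formula gives
$$\Phi(G+\eta zz^\top)\le\Phi(G)-\frac u{1+v},\qquad u=\eta\,z^\top R^2z,\quad v=\eta\,z^\top Rz. \tag{5}$$
By (4), we have $0\le u\le v$ and $\mathbb Eu=\eta$. Lemma C.1 with $A=UR^2U^\top$ and $B=URU^\top$ gives
$$\mathbb E[uv]\le\eta^2(\sqrt p+\kappa)=\eta/8 .$$
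Since $e^{-x}\le1-x+x^2$ for $x\ge0$,
$$\mathbb E\,e^{-u/(1+v)}\le\mathbb E\big[1-(u-uv)+u^2\big]\le1-\mathbb Eu+2\,\mathbb E[uv]\le e^{-3\eta/4}.$$

Start from $G=0$ and add the terms $\eta z_tz_t^\top$ one at a time, conditioning at each step on the earlier rows. This yields
$$\mathbb E\,e^{-\eta\lambda_1(Z^\top Z)}\le\mathbb E\,e^{\Phi(\eta Z^\top Z)}\le e^{2\sqrt p-3\eta T/4}.$$
By Markov's inequality, the probability in the lemma is at most $e^{2\sqrt p-\eta T/4}$. ∎

### C.3 The Error Bound

Put $D=C_X\|\beta^*\|+C_Y$ and $g=E_Y-E_X\beta^*$. Then $g\sim\mathcal N(0,\tau^2I_T)$ with $\tau\le D/(m\sqrt L)$. Consider the event
$$\mathcal G=\big\{\lambda_1(Z^\top Z)>T/2\big\}\cap\big\{\|g\|^2\le\tfrac32T\tau^2\big\}.$$
The exponent in Lemma C.2 is $-(\nu/32+o(1))\sqrt T$. Also,
$$\mathbb P(\chi^2_T>\tfrac32T)\le e^{-T/4}\,\mathbb Ee^{\chi_T^2/6}=e^{-T/4}(3/2)^{T/2}\le e^{-T/25}.$$
Hence $\mathbb P(\mathcal G^c)\le e^{-\nu\sqrt T/40}$ for all large $n$.

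Since $J\Pi=0$, we have $\tilde y-\tilde X\beta^*=g+a\Xi\Pi\epsilon$. On $\mathcal G$, the matrix $Z^+=(Z^\top Z)^{-1}Z^\top$ exists and has norm at most $\sqrt{2/T}$. By (1), $\tilde X$ then has full column rank and
$$\tilde\beta-\beta^*=\Sigma^{-1/2}(Z^+g+ah),\qquad h=Z^+\Xi\Pi\epsilon .$$
Using $\|\Sigma^{-1/2}\|\le1/(a\sqrt{n\lambda_{\min}})$ and $a^2n=(1-q)/m$, we obtain on $\mathcal G$, for all large $n$,
$$\|\tilde\beta-\beta^*\|\le\frac{\sqrt3\,D}{\sqrt{\lambda_{\min}(1-q)mL}}+\frac{\|h\|}{\sqrt{n\lambda_{\min}}}\le b_n+\frac{\|h\|}{\sqrt{n\lambda_{\min}}}. \tag{6}$$
The last step holds because $\sqrt3<2$ and $(1-q)mL\sim\nu\ln(1+\mu^2/\nu^2)\,n/\sqrt T$.

It remains to bound $h$. The matrix $Z^\top\Xi=\sum_tz_t\xi_t^\top$ is a sum of i.i.d. terms. The mean of each term consists of the first $n$ columns of $U^\top$, so its squared Frobenius norm is at most $p$. Lemma C.1, with $A=UU^\top$ and $B$ the projection onto the first $n$ coordinates, gives $\mathbb E\|z_t\|^2\|\xi_t\|^2\le p(n+\kappa)$. For large $n$ we have $n+\kappa\le T$, and therefore
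$$\mathbb E\|Z^\top\Xi\Pi\epsilon\|^2\le\sigma^2\,\mathbb E\|Z^\top\Xi\|_F^2\le\sigma^2\big(T^2p+Tp(n+\kappa)\big)\le2\sigma^2T^2p .$$
On $\mathcal G$ we have $\|h\|\le(2/T)\|Z^\top\Xi\Pi\epsilon\|$. Markov's inequality now gives
$$\mathbb P\big(\mathcal G\cap\{\|h\|>\omega\sigma\sqrt p\}\big)\le8/\omega^2 .$$
Together with (6), this proves (2). Taking $\omega=2\sqrt{\lambda_{\max}}\ln n$ and using $1-\sqrt\alpha\le1\le1+\sqrt\alpha$ proves (3). ∎

## Appendix D Proof of Proposition 3.3

This appendix is not needed for Theorem 3.1. It uses the matrix Chernoff inequality [11, Theorem 1.1] in the following form. Let $Y_t$ be independent positive semidefinite $n\times n$ matrices with $\|Y_t\|\le K$ and $\|\sum_t\mathbb EY_t\|\le T$. Then
$$\mathbb P\Big(\Big\|\sum_tY_t\Big\|\ge x\Big)\le n\,(eT/x)^{x/K}\qquad\text{for }x\ge eT .$$

*Proof.* Take $n$ large enough that $n\le T$, $m\le\nu\sqrt T$ and $\kappa\le8\sqrt T/(7\nu)$. Assume $\sigma>0$, since otherwise $h=0$.

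Let $N_t$ be the number of nonzero entries in row $t$ of $M$. Then $\|\xi_t\|^2\le\kappa(N_t+m)$ and $\mathbb E2^{N_t}\le e^m$, so
$$\mathbb P(\|\xi_t\|^2>8T)\le\mathbb P(N_t>6\nu\sqrt T)\le e^{-3\nu\sqrt T}.$$
Set $\gamma=\lambda_{\max}/4$ and apply the matrix Chernoff inequality to $Y_t=\xi_t\xi_t^\top\mathbf 1\{\|\xi_t\|^2\le8T\}$, for which $\mathbb EY_t\preceq I$. For large $n$,
$$\mathbb P\big(\|\Xi\|^2>\gamma T\ln n\big)\le Te^{-3\nu\sqrt T}+n\Big(\frac e{\gamma\ln n}\Big)^{(\gamma/8)\ln n}\le n^{-2}.$$

Condition on any $W$ with $\lambda_1(Z^\top Z)>T/2$ and $\|\Xi\|^2\le\gamma T\ln n$. Then $h$ is a centered Gaussian vector with
$$\mathbb E\|h\|^2\le\sigma^2\|Z^+\|_F^2\,\|\Xi\|^2\le\rho:=2\gamma\sigma^2p\ln n .$$
Diagonalizing its covariance and applying Jensen's inequality gives $\mathbb Ee^{\|h\|^2/(4\rho)}\le\mathbb Ee^{\chi_1^2/4}=\sqrt2$. Thus, except with conditional probability at most $\sqrt2\,n^{-2}$,
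$$\|h\|^2\le8\rho\ln n=4\lambda_{\max}\sigma^2p\ln^2n .$$

By (6), inequality (3) fails with probability at most $e^{-\nu\sqrt n/40}+3n^{-2}$ for large $n$. This is summable, and the Borel–Cantelli lemma completes the proof. ∎
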